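# Second-order Dini derivatives along chords control the mean distance to convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a log-concave probability measure with positive density on a bounded open convex set $X\subset\mathbb R^n$. Let $f$ be a locally integrable, radially u.s.c. Borel function without concave corners, whose second-order upper Dini derivatives at $x$ along chords of $X$ are at least $-b(x)$. We prove that $f$ lies within $C(1+\log n)^2\int b\,d\mu$ of a convex function in $L^1(\mu)$. If the lower bound at each point comes from a semidefinite quadratic form, the factor can be replaced by $68$. Neither statement involves a norm. For Euclidean lower bounds, a single convex function satisfies dimension-free estimates in all the spaces $L^p(\mu)$, $1\le p<\infty$. The main step is to solve $\operatorname{div}\operatorname{div}(A\mu)=h\mu$ with $A$ positive semidefinite and pointwise bounded, whenever $h$ is bounded and $h\mu$ is nonnegative on convex functions.

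*2020 Mathematics Subject Classification.* 26B25, 49J52, 49Q22, 60E15.

*Key words and phrases.* Second-order Dini derivatives, approximation by convex functions, convex order, log-concave measures.

## 1. Introduction

Throughout, $X\subset\mathbb R^n$ is a nonempty bounded open convex set, and $\mu=e^{-V}dx$ is a probability measure on $X$ with $V\colon X\to\mathbb R$ convex. The elements of $X-X$ are called *chords*, and $N$ is the norm whose open unit ball is $X-X$. We write $|\cdot|$ for the Euclidean norm, $D$ for the Euclidean diameter of $X$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The letter $C$ denotes absolute constants.

The *upper Dini derivatives* of $f\colon X\to\mathbb R$ are
$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)}t,\qquad f''_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)-tf'_+(x;u)}{t^2/2},$$
the second being defined when the first is finite. The function $f$ is *radially u.s.c.* if its restriction to every segment is upper semicontinuous.

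Let $G=(G_1,\dots,G_n)$ be a standard Gaussian vector. The *$K$-convexity constant* of a norm $\|\cdot\|$ on $\mathbb R^n$ is, for our purposes, the least $K$ such that
$$\mathsf E\Big\|\sum_iG_i\,\mathsf E(G_i\xi)\Big\|^2\le K^2\,\mathsf E\|\xi\|^2$$
for all square integrable random vectors $\xi$. It equals $1$ for Euclidean norms. For subspaces of $L^r$, $1<r<\infty$, it is bounded in terms of $r$. By Pisier's theorem, $K\le C(1+\log n)$ for every norm [21, Chapter 2].

Convexity of nonsmooth functions has been characterized through second derivatives by Dudley [7], Huang, Ng [14], Phat, Rockafellar [20] and many others. Ginchev, Ivanov [12] gave a criterion which uses only Dini derivatives on lines, and therefore holds in a real linear space without any topology. Such criteria say nothing once they fail, even on a set of small measure. The stability theorem of Hyers, Ulam [15] requires the convexity inequality to hold up to a uniformly small error.

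The present paper shows that the criterion of [12] is stable in the mean, and that the stability estimate also needs no norm. The $L^1$ distance from $f$ to the convex functions is bounded by the mean failure of the criterion along the worst chord (Theorem 3.1). The constant is absolute for quadratic lower bounds and at most $C(1+\log n)^2$ in general. Since the exponent is $1$, concave corners can be measured too (Corollary 3.1). For Euclidean lower bounds we obtain all finite exponents with one convex function (Theorem 4.1). These results rest on a pointwise estimate for the convex order, which we prove first.

## 2. Second-order characterization of the convex order

Consider the following sets of $n\times n$ matrices:
$$\mathcal T(X)=\{\mathsf E(\xi G^{\top})\mid \mathsf E N(\xi)^2\le1\},\qquad \mathcal A(X)=\operatorname{conv}\{TT^\top\mid T\in\mathcal T(X)\}.$$
By conditioning, $\xi$ may be taken to be a function of $G$. Hence both sets are compact and convex, and they increase with $X$. Taking $\xi=G_1u$ shows that $uu^\top\in\mathcal A(X)$ for each chord $u$. For a symmetric matrix $H$ put
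$$\sigma(H)=\max\{-\operatorname{tr}(HA)\mid A\in\mathcal A(X)\}\ge0 .$$

**Lemma 2.1.** *Let $b\ge0$.*

(i) *If $H\succeq-B$, where $B\succeq0$ and $\langle Bu,u\rangle\le b$ for all chords $u$, then $\sigma(H)\le b$.*

(ii) *If $\langle Hu,u\rangle\ge-b\|u\|^2$ for all $u$, then $\sigma(H)\le K^2d^2b$. Here $K$ is the $K$-convexity constant of $\|\cdot\|$, and $d$ is the diameter of $X$ in this norm.*

**Proof.** Let $T=\mathsf E(\xi G^\top)\in\mathcal T(X)$. In case (i), Bessel's inequality gives
$$-\operatorname{tr}(HTT^\top)\le\sum_i|\mathsf E(G_iB^{1/2}\xi)|^2\le\mathsf E\langle B\xi,\xi\rangle\le b.$$
In case (ii), since $\|\cdot\|\le dN$,
$$-\operatorname{tr}(HTT^\top)=-\mathsf E\langle HTG,TG\rangle\le b\,\mathsf E\|TG\|^2\le bK^2d^2.\qquad\square$$

We call $h\in L^1(\mu)$ *admissible* if $\int hg\,d\mu\ge0$ for all Lipschitz convex functions $g$. Such an $h$ annihilates the affine functions.

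**Theorem 2.1.** *Let $h$ be measurable with $|h|\le1$. Then $h$ is admissible if and only if there is a measurable map $A\colon X\to68\,\mathcal A(X)$ such that*
$$\int hf\,d\mu=\int\operatorname{tr}(A\nabla^2f)\,d\mu\quad\text{for all }f\in C^\infty(\mathbb R^n).\tag{2.1}$$
*In particular, $A(x)\succeq0$ and $\operatorname{tr}A(x)\le68D^2$ for all $x$.*

**Proof.** Sufficiency follows by mollifying $g$. The trace bound is Lemma 2.1 (i) with $H=-I$.

For necessity it is enough to prove
$$-\int hf\,d\mu\le68\int\sigma(\nabla^2f)\,d\mu\quad\text{for all }f\in C^\infty(\mathbb R^n).\tag{2.2}$$
Indeed, the Hahn–Banach theorem then extends $\nabla^2f\mapsto-\int hf\,d\mu$ to a linear functional on integrable symmetric matrix fields $M$, dominated by $68\int\sigma(M)\,d\mu$. Write it as $-\int\operatorname{tr}(AM)\,d\mu$ with $A$ bounded and symmetric. Testing with $M=H\mathbf 1_E$ gives $-\operatorname{tr}(HA(x))\le68\sigma(H)$ for almost all $x$ and all $H$. By separation, $A(x)\in68\mathcal A(X)$ almost everywhere.

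*Step 1. Reduction to smooth data.* Assume $0\in X$, and let $\rho=e^{-V}\mathbf 1_X$, which is bounded. For $0<\lambda<1$ put $k(x)=\lambda^{-n}(h\rho)(x/\lambda)$. This function is supported in $\lambda\overline X$ and has nonnegative integral against convex functions. By log-concavity,
$$|k|\le\lambda^{-n}\big(\sup\rho/\rho(0)\big)^{1-\lambda}\rho ,$$
and the factor tends to $1$ as $\lambda\to1$.

Replace $X$ by $\frac{1+\lambda}2X$, mollify $k$ and $V$ on a sufficiently small scale, and divide $k$ by a number close to $1$. Inequality (2.2) is homogeneous in $\mu$, and $\sigma$ increases with $X$. So it suffices to prove (2.2) when $V$ is smooth near $\overline X$, $h\in C_c^\infty(X)$ and $|h|<1$. Then $\nu=(1+h)\mu$ is a probability measure.

*Step 2. A common source for $\mu$ and $\nu$.* Let $\omega$ be the norm dual to $N$. For $\eta>0$ put $U(z)=2\,\mathsf E\,\omega(z+G/\eta)$. This function is smooth, even and convex, with $U\ge2\omega$ and $N(\nabla U)\le2$. By scaling, $\nabla U$ is Lipschitz with constant $\Lambda\eta$, where $\Lambda$ does not depend on $\eta$. Therefore
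$$|\nabla U(z)|^2\le2\Lambda\eta\,(U(z)-U(0))\le2\Lambda\eta\,\langle z,\nabla U(z)\rangle.\tag{2.3}$$

Let $\mathcal K$ be the set of functions on $\mathbb R^n$ which vanish at $0$ and are $1$-Lipschitz for $\omega$. It is convex, and compact for locally uniform convergence. For $\psi\in\mathcal K$ let $w$ be the probability density proportional to $e^{-\psi-U}$. By the Brenier–McCann theorem [19], there are unique convex functions $\varphi,\chi$ on $\mathbb R^n$, vanishing at $0$, whose gradients carry $w\,dz$ to $\mu$ and $\nu$ respectively. These gradients lie in $\overline X$, so $\chi-\varphi\in\mathcal K$.

The map $\psi\mapsto\chi-\varphi$ is continuous. Indeed, if $\psi_j\to\psi$, then $w_j\to w$ in $L^1$ by dominated convergence. Every subsequence of the potentials has a further subsequence converging locally uniformly, with gradients converging almost everywhere. Uniqueness identifies the limits as $\varphi$ and $\chi$.

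The Schauder–Tychonoff theorem gives a fixed point. For it,
$$w=e^{-W},\qquad W=\chi-\varphi+U+\text{const}.$$
In particular,
$$W+\varphi\ \text{ is convex},\qquad N(\nabla W)\le3.\tag{2.4}$$

We use Caffarelli's regularity theory in the form of [5, Theorem 1]. Suppose the source density on $\mathbb R^n$ is locally bounded above and away from zero, and the target density is bounded above and away from zero on $X$. If both are locally $C^{k,\alpha}$, the Brenier map is a locally $C^{k+1,\alpha}$ diffeomorphism onto $X$. Since $W$ is Lipschitz, repeated application shows that $\varphi,\chi,W$ are smooth and that $\nabla\varphi,\nabla\chi$ are diffeomorphisms onto $X$.

The conjugate $\chi^*$ is nonnegative and is an increasing limit of Lipschitz convex functions. It is $\nu$-integrable, because $w$ has exponential tails. Fenchel's inequality and the admissibility of $h$ give
$$\int\langle z,\nabla\chi-\nabla\varphi\rangle\,w\,dz\ge\int\chi^*d\nu-\int\chi^*d\mu\ge0.$$
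Since $\int\langle z,\nabla W\rangle w\,dz=n$, we obtain from (2.3)
$$\int|\nabla U|^2w\,dz\le2\Lambda n\eta.\tag{2.5}$$

*Step 3. The Hessian metric.* Equip $\mathbb R^n$ with the Riemannian metric $\mathfrak g=\nabla^2\varphi$ and the measure $w\,dz$. We have $\log\det\nabla^2\varphi=V(\nabla\varphi)-W$, and the weighted Laplacian is
$$Lv=\operatorname{tr}\big((\nabla^2\varphi)^{-1}\nabla^2v\big)-\langle\nabla V(\nabla\varphi),\nabla v\rangle .$$
Differentiating the equation for $\varphi$ gives, coordinatewise,
$$L\nabla\varphi=-\nabla W.\tag{2.6}$$
By Kolesnikov's formula [17], the Bakry–Émery Ricci tensor equals
$$\tfrac12\nabla^2W+\tfrac12\nabla^2\varphi\,\nabla^2V(\nabla\varphi)\,\nabla^2\varphi+\tfrac14\big[\operatorname{tr}(\mathfrak g^{-1}\partial_i\mathfrak g\,\mathfrak g^{-1}\partial_j\mathfrak g)\big]_{ij}.$$
The last two terms are positive semidefinite. Thus (2.4) yields
$$\operatorname{Ric}\succeq-\tfrac12\mathfrak g.\tag{2.7}$$

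The function $\vartheta=\varphi-\min\varphi$ is coercive, since $0\in X$. Also $L\vartheta=n-\langle\nabla V(\nabla\varphi),\nabla\varphi\rangle\le c_0$ for some $c_0\ge0$. Hence the diffusion $Z_t$ generated by $L$ does not explode. Let $P_t$ be its semigroup.

The metric need not be complete, so (2.7) alone does not give gradient estimates. We first prove that
$$\sup_{0\le t\le1}\ \sup_z|dP_t\psi(z)|_{\mathfrak g}<\infty\quad\text{for }\psi\in C_c^\infty(\mathbb R^n).\tag{2.8}$$

*Step 4. Proof of (2.8).* For $z\ne z'$ put
$$y=\nabla\varphi(z)-\nabla\varphi(z'),\qquad s=\langle y,z-z'\rangle>0,\qquad r=\sqrt s,$$
and let $H=\nabla^2\varphi(z)$, $H'=\nabla^2\varphi(z')$. By (2.6), (2.4) and the convexity of $V$,
$$\begin{aligned}(L_z+L_{z'})s&=4n-\langle\nabla W(z)-\nabla W(z'),z-z'\rangle\\&\quad-\langle\nabla V(\nabla\varphi(z))-\nabla V(\nabla\varphi(z')),y\rangle\ \le\ 4n+s.\end{aligned}$$
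The matrix of mixed derivatives of $s$ is $-(H+H')$. Since $\nabla_zs=H(z-z')+y$, we have $|H^{-1/2}\nabla_zs|^2\ge4s$. Likewise $|H'^{-1/2}\nabla_{z'}s|^2\ge4s$.

Let $S=(H'^{-1/2}HH'^{-1/2})^{1/2}$, and let $\Pi$ be the orthogonal projection onto $(H'^{-1/2}\nabla_{z'}s)^\perp$. Put
$$E=H'^{-1/2}S^{-1}\Pi H'^{-1/2},\qquad \mathcal L=L_z+L_{z'}+2\sum_{i,j}E_{ij}\,\partial_{z_i}\partial_{z'_j}.$$
The matrix of second-order coefficients of $\mathcal L$ is congruent to $\begin{pmatrix}I&\Pi\\\Pi&I\end{pmatrix}$, so it is positive semidefinite. Further,
$$\operatorname{tr}\big(E^\top(H+H')\big)=\operatorname{tr}\big(\Pi(S+S^{-1})\big)\ge2(n-1),\qquad E\nabla_{z'}s=0.$$
Consequently $\mathcal Ls\le4+s$, and the chain rule gives
$$\mathcal Lr\le\frac{4+s}{2r}-\frac{8s}{4r^3}=\frac r2 .$$

For $z$ in the support of $\psi$ we have $s\ge c\min\{|z-z'|^2,|z-z'|\}$ with some $c>0$. Hence $|\psi(z)-\psi(z')|\le Mr$ everywhere, for some $M$. For $\varepsilon>0$ consider, on $[0,1]\times\mathbb R^{2n}$,
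$$J=P_t\psi(z)-P_t\psi(z')-Me^{t/2}r-\varepsilon\big(\vartheta(z)+\vartheta(z')+(2c_0+1)t\big).$$
A positive supremum of $J$ would be attained at a point with $t>0$ and $z\ne z'$. There $(\partial_t-\mathcal L)J\ge0$, whereas the estimates above give $(\partial_t-\mathcal L)J\le-\varepsilon$. Thus $J\le0$. Letting $\varepsilon\to0$ and then $z'\to z$ proves (2.8).

*Step 5. The pointwise bound.* We show that
$$\nabla^2\varphi(z)\in67\,\mathcal A(X)\quad\text{for every }z.\tag{2.9}$$

Start the diffusion at $z$. Let $O_\tau$ be a $\mathfrak g$-orthonormal frame transported in parallel along $Z_\tau$, and let $\beta$ be the driving Brownian motion in $\mathbb R^n$. Define matrices $Q_\tau$ by $Q_0=I$ and $\dot Q_\tau=-Q_\tau\operatorname{Ric}_\tau$, where $\operatorname{Ric}_\tau$ is the Bakry–Émery tensor in this frame. By (2.7), the operator norm of $Q_\tau$ is at most $e^{\tau/2}$.

Fix $0<t\le1$ and $\psi\in C_c^\infty$. Let $a_\tau\in\mathbb R^n$ be the components of $dP_{t-\tau}\psi(Z_\tau)$ in the frame $O_\tau$. Itô's formula and the Bochner–Weitzenböck identity show that
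$$\psi(Z_t)=P_t\psi(z)+\sqrt2\int_0^t\langle a_\tau,d\beta_\tau\rangle$$
and that $Q_\tau a_\tau$ is a local martingale. This is the usual local computation behind Bismut's formula [2, 24]. By (2.8), this local martingale is bounded, so $\mathsf E\,Q_\tau a_\tau=a_0$.

Put $R_\tau=e^{-1/2}Q_\tau$, take an independent Brownian motion $\beta'$, and let
$$G^{(t)}=t^{-1/2}\int_0^t\big(R_\tau\,d\beta_\tau+(I-R_\tau R_\tau^\top)^{1/2}d\beta'_\tau\big).$$
By Lévy's theorem, $G^{(t)}$ is a standard Gaussian vector. It does not depend on $\psi$. The Itô isometry gives $\mathsf E\big(\psi(Z_t)G^{(t)}\big)=\sqrt{2t/e}\;a_0$, that is,
$$dP_t\psi(z)\,O_0=\sqrt{\frac e{2t}}\ \mathsf E\big(\psi(Z_t)\,G^{(t)\top}\big).\tag{2.10}$$
Cutoff and interior parabolic estimates extend (2.10) to all bounded smooth $\psi$.

Both $\nabla\varphi$ and $\nabla W$ are bounded. Hence (2.6) and Dynkin's formula give
$$\nabla\varphi=P_1\nabla\varphi+\int_0^1P_t\nabla W\,dt .$$
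We differentiate this identity using (2.10), which also justifies differentiation under the integral. Since $N(\nabla\varphi)\le1$ and $N(\nabla W)\le3$,
$$T:=\nabla^2\varphi(z)\,O_0\in\sqrt{\frac e2}\Big(1+3\int_0^1t^{-1/2}dt\Big)\mathcal T(X)=7\sqrt{\frac e2}\ \mathcal T(X).$$
As $O_0O_0^\top=(\nabla^2\varphi(z))^{-1}$, we have $TT^\top=\nabla^2\varphi(z)$. Now (2.9) follows from $49e/2<67$.

*Step 6. Proof of (2.2).* Put $\varphi_t=(1-t)\varphi+t\chi$. The convexity of $V$ and the concavity of $\log\det$ give
$$e^{-V(\nabla\varphi_t)}\det\nabla^2\varphi_t\ge w^{1-t}\Big(\frac{w}{1+h(\nabla\chi)}\Big)^t\ge\frac w2 .$$
Since $\nabla\varphi_t$ is injective, it carries $w\,dz$ to a measure not exceeding $2\mu$.

The vector $u=\nabla\chi-\nabla\varphi=\nabla W-\nabla U$ is a chord. By Taylor's formula,
$$\int hf\,d\mu=\int\langle\nabla f(\nabla\varphi),\nabla W-\nabla U\rangle w\,dz+\int_0^1(1-t)\int\langle\nabla^2f(\nabla\varphi_t)u,u\rangle w\,dz\,dt.$$
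The last term is at least $-\int\sigma(\nabla^2f)\,d\mu$. Integration by parts and (2.9) give
$$\int\langle\nabla f(\nabla\varphi),\nabla W\rangle w\,dz=\int\operatorname{tr}\big(\nabla^2f(\nabla\varphi)\nabla^2\varphi\big)w\,dz\ge-67\int\sigma(\nabla^2f)\,d\mu.$$
By (2.5), the term containing $\nabla U$ tends to zero with $\eta$. This proves (2.2). $\square$

Representations such as (2.1) are known with a matrix-valued measure in place of $A\mu$. They follow from Strassen's theorem [23]; see also Lions [18] and Bołbotowski, Bouchitté [3]. Theorem 2.1 provides a bounded density, with a constant independent of the dimension. It is a counterpart, for the convex order, of the $L^\infty$ estimate for the transport density in Monge's problem (see Santambrogio [22]).

Several ideas in the proof come from earlier work. The equation in Step 2 is modelled on the moment measures of Cordero-Erausquin, Klartag [6], for which $W=\varphi$. In that case Klartag [16] studied the diffusion of Step 3 and bounded $\Delta\varphi$, and Fathi [9] used the integration by parts of Step 6. The use of the convex order in Step 2 is the easy half of a criterion of Wiesel, Zhang [25].

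Step 4 follows the two-point method of Andrews, Clutterbuck [1]. Gwóźdź [13] uses a two-point comparison to obtain dimension-free Lipschitz bounds for Brenier maps. Estimates of $dv$ through $v$ and $Lv$ by Bismut's formula appear in [4], and the completion of a martingale to a Gaussian vector appears in [8].

## 3. Mean distance to convex functions

Let $b\colon X\to[0,\infty)$ be a Borel function. Let $B$ be a Borel field of positive semidefinite matrices with $\langle B(x)v,v\rangle\le b(x)$ for all chords $v$. Write $j(x;u)=f'_+(x;u)+f'_+(x;-u)$. We use the following conditions:

| | |
|---|---|
| $(C_1)$ | $j(x;u)\ge0$ unless the sum has the form $\infty-\infty$; |
| $(C_2)$ | $j(x;u)=0$ implies $f''_+(x;u)\ge0$; |
| $(C_3)$ | $j(x;u)=0$ implies $f''_+(x;u)\ge-\langle B(x)u,u\rangle$; |
| $(C_4)$ | $j(x;u)=0$ implies $f''_+(x;u)\ge-b(x)\lVert u\rVert^2$; |
| $(C_5)$ | $j(x;u)=0$ and $u\in X-X$ imply $f''_+(x;u)\ge-b(x)$. |

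Each condition is understood for all $x\in X$ and $u\in\mathbb R^n$. Condition $(C_1)$ expresses the absence of concave corners. By [12, Theorem 2.1], a radially u.s.c. function on a convex set is convex exactly when it satisfies $(C_1)$ and $(C_2)$. The next theorem is our main result.

**Theorem 3.1.** *Let $f\colon X\to\mathbb R$ be Borel, locally integrable and radially u.s.c. Suppose that $(C_1)$ holds and $b\in L^1(\mu)$.*

(i) *If $(C_3)$ holds, there is a convex $g\colon X\to\mathbb R$ with*
$$\int|f-g|\,d\mu\le68\int b\,d\mu .$$

(ii) *If $(C_4)$ holds for a norm with $K$-convexity constant $K$, in which $X$ has diameter $d$, the same is true with $68K^2d^2$ in place of $68$.*

(iii) *If $(C_5)$ holds, the same is true with $C(1+\log n)^2$ in place of $68$.*

**Proof.** By homogeneity, $(C_5)$ is $(C_4)$ for the norm $N$, in which $d=1$. Hence (iii) follows from (ii) and Pisier's theorem. We prove (i) and (ii) together.

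Fix $u\neq0$, and let $q(x)$ denote $\langle B(x)u,u\rangle$ or $b(x)\|u\|^2$ respectively. We first show that
$$\partial_u^2f\ge-q\quad\text{in the sense of distributions.}\tag{3.1}$$
On almost every line $x+tu$, both $f$ and $q$ are locally integrable. Take an open interval of such a line which is relatively compact in $X$. By the Vitali–Carathéodory theorem, there are lower semicontinuous functions $q_k\ge q$ on it which converge to $q$ in $L^1$.

Let $\Psi_k$ be the second primitive of $q_k$ from a fixed point. It is of class $C^1$, and
$$\liminf_{\tau\to0}2\tau^{-2}\big(\Psi_k(t+\tau)-\Psi_k(t)-\tau\Psi_k'(t)\big)\ge q_k(t)\ge q(t).$$
Thus $f+\Psi_k$ satisfies $(C_1)$ and $(C_2)$ on the interval, and is convex by [12]. Letting $k\to\infty$ and applying Fubini's theorem gives (3.1).

Exhaust $X$ by increasing open convex sets $X_k\Subset X$. Let $f_k,b_k,B_k$ be mollifications on a scale $\delta_k\to0$. Choose $\delta_k$ so small that they are defined near $\overline{X_k}$, and that $|V(x)-V(y)|\le1/k$ whenever $x\in X_k$ and $|x-y|\le\delta_k$. Jensen's inequality gives
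$$\int_{X_k}b_k^p\,d\mu\le e^{1/k}\int_Xb^p\,d\mu,\qquad1\le p<\infty.\tag{3.2}$$
By (3.1) and Lemma 2.1, $\sigma(\nabla^2f_k)\le cb_k$ on $X_k$, where $c=1$ in case (i) and $c=K^2d^2$ in case (ii).

By duality, the distance in $L^1(X_k,\mu)$ from $f_k$ to the cone of Lipschitz convex functions is the supremum of $-\int_{X_k}hf_k\,d\mu$ over admissible $h$ on $X_k$ with $|h|\le1$. Apply (2.2) on $X_k$, extending $f_k$ by a cutoff. We obtain convex functions $g_k$ with
$$\int_{X_k}|f_k-g_k|\,d\mu\le68c\,e^{1/k}\int b\,d\mu+\frac1k .$$
Since $f_k\to f$ in $L^1_{\rm loc}$, the $g_k$ are bounded in $L^1_{\rm loc}$. Being convex, they have a subsequence converging locally uniformly to a convex function $g$. Fatou's lemma completes the proof. $\square$

After (3.1), the proof uses only the mollifications of $b$ and $B$. It therefore applies when these are Radon measures, with $\int e^{-V}db$ in place of $\int b\,d\mu$. This allows violations of $(C_1)$ as well.

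**Corollary 3.1.** *Let $f$ be continuous and affine on each cell of a finite polyhedral subdivision of $X$. For an interior facet $S$, let $\kappa_S\ge0$ be the negative part of the jump of the normal derivative of $f$. Let $\omega_S$ be the width of $X$ in the direction normal to $S$. Then there is a convex $g$ with*
$$\int|f-g|\,d\mu\le68\sum_S\kappa_S\,\omega_S^2\int_Se^{-V}d\mathcal H^{n-1}.$$

Indeed, if $n_S$ is a unit normal to $S$, the distributional Hessian of $f$ is at least $-\sum_S\kappa_S\,n_Sn_S^\top\,\mathcal H^{n-1}|_S$.

Theorem 3.1 (i) permits a different Euclidean structure at every point. For $f\in C^2$, it bounds the distance by $68D^2$ times the mean of the negative part of the least eigenvalue of $\nabla^2f$. The number of negative eigenvalues plays no role. A first-order relative of this estimate is the directed Poincaré inequality of Ferreira Pinto [10], which concerns the $L^2$ distance to monotone functions on a cube.

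The following example shows that the best constant in (i) is at least $1/32$.

**Example 3.1.** Let $\mu$ be uniform on $(-\frac12,\frac12)$ and $f(x)=-x^2/2$, so that $b=1$. The function $h=\operatorname{sign}(x^2-\frac1{16})$ annihilates affine functions. It is admissible, as one sees by subtracting from a convex function its secant through $\pm\frac14$. Hence $\|f-g\|_1\ge-\int hf\,d\mu=1/32$ for all convex $g$.

The next example shows that $g$ cannot be taken to be the convex envelope.

**Example 3.2.** Let $\mu$ be uniform on the Euclidean unit ball, $n\ge3$. Let $f(x)=-\theta(x/\delta)$, where $\theta\in C_c^\infty$ and $0\le\theta\le1=\theta(0)$. One can choose $b$ with $\int b\,d\mu=O(\delta^{n-2})$. Yet, as $\delta\to0$, the function $f$ tends to $0$ in $L^1$, while its convex envelope tends to $|x|-1$.

## 4. One convex function for all exponents

Here $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. We need a one-sided estimate first.

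**Lemma 4.1.** *Let $m$ be a log-concave probability measure on a compact convex set of Euclidean diameter at most $1$. Let $F$ be of class $C^2$ near this set, with $\nabla^2F\succeq-bI$ for a continuous $b\ge0$. If $m\{F\ge0\}\ge\frac12$, then*
$$\int F_-^p\,dm\le(330p)^p\int(F_+^p+b^p)\,dm,\qquad1\le p<\infty.$$

**Proof.** We use the localization theorem of Fradelizi, Guédon [11]. Consider the log-concave probability measures on a compact convex set which give a fixed u.s.c. function a nonnegative integral. The theorem states that the integral of a continuous function is maximized among them at a Dirac mass or at a log-affine measure on a segment. We apply it with the constraint function $\mathbf 1_{\{F\ge0\}}-\frac12$.

The case of a Dirac mass is trivial. So let $m$ have a nonincreasing exponential density on $[0,\ell]$, $\ell\le1$, and take norms with respect to $m$. Put $v(s)=\int_0^s(s-t)b(t)\,dt$. Then $v(s)^p\le\int_0^sb^p\,dt$, and monotonicity of the density gives $\|v\|_p\le\|b\|_p$. The function $\Phi=F+v$ is convex and $m\{\Phi\ge0\}\ge\frac12$. We claim that
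$$\|\Phi_-\|_p\le164p\,\|\Phi_+\|_1.\tag{4.1}$$

Assume that the interval $\{\Phi<0\}$ is nonempty. One of its complementary intervals, $J$, has measure at least $\frac14$. Let $s_0$ be their common endpoint and $a=|\Phi'(s_0)|$. The tangent at $s_0$ shows that $\Phi_-\le a|s-s_0|$ everywhere and $\Phi_+\ge a|s-s_0|$ on $J$.

Rescale $s$ so that the density equals $1$ at $0$. The density is then at most $1$, and its hazard rate is at least $1$. Thus $m[s,\infty)\le e^{-s}$ and $\|s\|_p\le p$. The number $\iota=\int_J|s-s_0|\,dm$ satisfies $\iota\ge1/32$ and $s_0/4\le\iota+1$. Hence
$$\|s-s_0\|_p\le p+4+4\iota\le164p\,\iota,$$
which proves (4.1).

It follows that $\|F_-\|_p\le\|\Phi_-\|_p+\|v\|_p\le165p\,(\|F_+\|_p+\|b\|_p)$. This implies the assertion. $\square$

**Theorem 4.1.** *Let $f$ and $b$ be as in Theorem 3.1, and let $(C_4)$ hold for the Euclidean norm. Then there is a convex function $g\colon X\to\mathbb R$, independent of $p$, such that*
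$$\|f-g\|_p\le Cp\,D^2\|b\|_p\quad\text{for all }1\le p<\infty .$$

**Proof.** We may assume $D=1$ and $0\in X$. By the approximation used for Theorem 3.1, and by (3.2), we may also assume that $f$ and $b$ are smooth near $\overline X$, with $\nabla^2f\succeq-bI$.

Fix $0<\delta<1$. Every convex function on $X$ is an increasing limit of finite maxima of affine functions. So there is a function
$$g_\delta=\max_{i\le k}\big(\langle a_i,\cdot\rangle+c_i\big),$$
with distinct $a_i$, which minimizes $\|f-g\|_1$ over convex $g$ up to $\delta$. Keeping the slopes fixed, choose the $c_i$ to minimize the error. The minimum exists: the error tends to infinity with $|\max c_i|$, and intercepts far below $\max c_i$ do not affect $g_\delta$ on $X$.

Put $F=f-g_\delta$. The $g_\delta$ are bounded in $L^1(\mu)$, hence locally uniformly bounded. Their supporting functions at $0$ bound them uniformly from below on $X$. Thus $F\le M$ for some $M>0$ independent of $\delta$.

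*The negative part.* Let $X_i$ be the open convex subset of $X$ where the $i$-th affine function is strictly the largest. These sets cover $X$ up to a null set. When $c_i$ is lowered, the one-sided derivative of the error is
$$\mu(X_i\cap\{F\ge0\})-\mu(X_i\cap\{F<0\}),$$
so this number is nonnegative. On $X_i$ we have $\nabla^2F=\nabla^2f$. Applying Lemma 4.1 to each nonempty cell and summing gives
$$\int F_-^p\,d\mu\le(330p)^p\int(F_+^p+b^p)\,d\mu.\tag{4.2}$$

*The positive part.* Let $t\ge0$. The Hessian of $f+t|x|^2/2$ is at least $-(b-t)_+I$. By Theorem 3.1 (ii), there is a convex $\tilde g$ with
$$\int(|f-\tilde g|-t)_+\,d\mu\le68\int(b-t)_+\,d\mu.$$
Put $v=f-\tilde g+t$. Comparing $g_\delta$ with the convex function $\max\{g_\delta,\tilde g-t\}$ gives $\int|F|\,d\mu\le\int|\min\{F,v\}|\,d\mu+\delta$. Pointwise,
$$|F|-|\min\{F,v\}|\ge(F_+-v_+)_+-v_- ,$$
$$(F-2t)_+\le(F_+-v_+)_++(v-2t)_+ ,$$
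$$v_-+(v-2t)_+=(|f-\tilde g|-t)_+ .$$
Consequently
$$\int(F-2t)_+\,d\mu\le68\int(b-t)_+\,d\mu+\delta\quad\text{for all }t\ge0.$$
For $p>1$ use $F_+^p=p(p-1)\int_0^Ms^{p-2}(F-s)_+\,ds$, and for $p=1$ take $t=0$. In both cases
$$\int F_+^p\,d\mu\le68\cdot2^{p-1}\int b^p\,d\mu+pM^{p-1}\delta.\tag{4.3}$$

The functions $g_\delta$ do not depend on $p$. Along a sequence $\delta\to0$ they converge locally uniformly to a convex $g$. The theorem follows from (4.2), (4.3) and Fatou's lemma. $\square$

**Corollary 4.1.** *Let $1<q<\infty$, and let $h\in L^q(\mu)$ be admissible. Then (2.1) holds for a field $A\succeq0$ with*
$$\|\operatorname{tr}A\|_q\le C\frac q{q-1}D^2\|h\|_q .$$

**Proof.** Let $p=q/(q-1)$, and let $\lambda(M)$ be the negative part of the least eigenvalue of $M$. By monotone approximation, $\int hg\,d\mu\ge0$ for all convex $g\in L^p(\mu)$. Theorem 4.1 therefore gives
$$-\int hf\,d\mu\le CpD^2\|h\|_q\,\|\lambda(\nabla^2f)\|_p$$
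for smooth $f$. Extend this functional to $L^p$ matrix fields as in the proof of Theorem 2.1. Testing with positive semidefinite fields gives $A\succeq0$. Testing with scalar multiples of $I$ gives the bound. $\square$

Unlike the two-sided Sobolev inequalities, Theorem 4.1 admits no gain of integrability, even in the plane.

**Example 4.1.** Let $\mu$ be uniform on $(-1,1)^2$. Let $\theta\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. For $0<\delta<\frac12$ put
$$f(x,y)=My^2-\theta(y/\delta)\,x^2/2 .$$
If $M$ is large in terms of $\delta$, the Euclidean condition $(C_4)$ holds with $b=2\cdot\mathbf 1_{\{|y|\le2\delta\}}$. Thus $\|b\|_p=2(2\delta)^{1/p}$. Applying Example 3.1, rescaled, on each line with $|y|\le\delta$ gives $\|f-g\|_r\ge\delta^{1/r}/8$ for all convex $g$. Hence the $L^r$ distance is not bounded by a multiple of $\|b\|_p$ when $r>p$.

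## 5. Final remarks

**Remark 5.1.** Statements (i) and (iii) of Theorem 3.1 are invariant under affine isomorphisms. In particular, (i) holds with the same constant in every finite-dimensional affine subspace of an arbitrary real linear space.

**Remark 5.2.** The second-order necessary condition for pseudoconvexity in [12] says that $f'_+(x;u)=0$ implies $f''_+(x;u)\ge0$. It has no analogue of Theorem 3.1. The function $-x^4$ on $(-1,1)$ satisfies both this condition and $(C_1)$, yet has positive $L^1$ distance from the quasiconvex functions.

Two questions are left open. We do not know whether the logarithm in Theorem 3.1 (iii) is necessary; it enters only through Lemma 2.1 (ii). Nor do we know whether the factor $p$ in Theorem 4.1 can be removed.
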